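# Learning Equilibria in Average-Reward Markov Games with Shared Resources: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward Markov games in which each of $N$ agents observes and controls its own Markov decision process (MDP), and agents slow one another down when they use the same resource. Rewards are arbitrary and the dynamics are strongly coupled. We determine exactly which resource sharing rules make Nash equilibria learnable. A rule is *balanced* if any two agents that meet slow each other by the same factor. For balanced rules, the logarithms of the average rewards have an exact potential. A deterministic equilibrium exists, independent proximal-Q finds an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ iterations, and one trajectory of length $\tilde O(t_{\rm mix}/\epsilon^4)$ suffices. The hidden factors are polynomial in $N$, the inverse minimum speed and the parameters of the individual MDPs. For every unbalanced rule of bounded capacity, deterministic equilibria can fail to exist, and finding an $\epsilon$-Nash equilibrium is PPAD-hard for a constant $\epsilon$, even if $t_{\rm mix}=O(\log N)$. Under discounting, the same hardness holds for balanced rules too.

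## 1 INTRODUCTION

In multi-agent reinforcement learning, each agent adapts to an environment that the others keep changing. Equilibria of general Markov games are intractable (Daskalakis et al., 2023), so much of the theory of independent learning concerns Markov potential games (Leonardos et al., 2022; Ding et al., 2022). Cheng et al. (2024) brought this theory to the average reward criterion, motivated by continuing tasks such as congestion and resource allocation in data centers.

It is not clear that these applications have a potential. The standard examples of Markov potential games have a common reward, or have transitions that the agents cannot influence, and few others are known (Guo and Zhang, 2023; Barakat et al., 2026). In a shared computing system, users have unrelated objectives, and congestion acts on the transitions: a job on a crowded server takes longer to reach its next stage.

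This paper asks when equilibria of such a system can be learned. The answer depends on a single property of the rule by which a resource divides its speed among its users.

### 1.1 Contributions

- **Balanced rules give a potential.** The logarithms of the average rewards have an exact potential, for all private MDPs and all rewards (Theorem 1). Processor sharing is one such rule.
- **Balanced rules allow independent learning.** A proximal-Q algorithm finds an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ iterations (Theorem 2), or from one trajectory of length $\tilde O(t_{\rm mix}/\epsilon^4)$ (Theorem 3). Each agent observes only its own tasks.
- **All other rules are hard.** Every unbalanced rule of bounded capacity admits games with no deterministic equilibrium, and makes approximate equilibria PPAD-hard (Theorem 4). This includes weighted processor sharing with any two unequal weights. Theorem 6 states the resulting dichotomy.
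- **The average reward criterion is essential.** At any fixed discount rate, balanced rules are PPAD-hard as well (Theorem 5).

**Comparison with Previous Works.** Cheng et al. (2024) assume an additive potential and obtain sample complexity $\tilde O(1/\epsilon^5)$. Their bounds grow with the number of joint states and with the inverse of the smallest stationary probability. In our games both quantities are exponential in $N$, and an additive potential need not exist. Our bounds involve neither quantity. On the other hand, our policies depend only on private states, while theirs depend on the joint state.

The closest model is that of Courcoubetis and Dimakis (2020, 2023). There, a continuum of agents follow semi-Markov decision processes whose sojourn times depend on congestion, and equilibria have a variational characterization. We treat finitely many agents, each with a non-negligible effect on the others. To our knowledge, the potential, the learning guarantees and the converse are new in this setting.

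### 1.2 Related Works

**Markov Potential Games** extend the static games of Rosenthal (1973) and Monderer and Shapley (1996). Learning with private states has been analyzed when the agents' chains evolve independently (Etesami, 2024; Jordan and Kamgarpour, 2026). When congestion affects the transitions, Guo et al. (2023) and Etesami (2026) use approximate potentials, which leave an error that depends on the strength of the coupling. The proximal-Q update is due to Ding et al. (2022), as is the splitting of a simultaneous update into unilateral and pairwise terms.

**Sharing Rules.** Balance is the classical condition for product-form stationary distributions and for insensitivity in queueing networks (Baskett et al., 1975; Kelly, 1979; Whittle, 1985; Bonald and Proutière, 2002). Lemma 1 below is that product form together with the arrival theorem (Lavenberg and Reiser, 1980). For one type, one-state MDPs and pure strategies, Theorem 1 reduces to the potential for player-specific constants of Mavronicolas et al. (2007). Chen et al. (2010) and Gopalakrishnan et al. (2014) characterized the static cost sharing rules that guarantee pure equilibria, and our dichotomy is a dynamic and computational counterpart. Our hardness proof uses a light-traffic expansion in the spirit of Reiman and Simon (1989), and disagreement percolation (van den Berg, 1993).

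## 2 PRELIMINARIES

### 2.1 Sharing Rules

Let $\Theta$ be a finite set of agent types. A *population* is a vector $n\in\mathbb Z_{\ge0}^{\Theta}$, and $\mathbf 1_\theta$ is the population with one agent of type $\theta$. A *sharing rule* $f$ gives speed $f_\theta(n)\in(0,1]$ to an agent of type $\theta$ when the other users of its resource form the population $n$.

**Definition 1.** A rule is *balanced* if, for all $n,\theta,\theta'$,

$$\frac{f_\theta(n+\mathbf 1_{\theta'})}{f_\theta(n)}=\frac{f_{\theta'}(n+\mathbf 1_\theta)}{f_{\theta'}(n)}. \tag{1}$$

It is *congestive* if for every $\theta$ there is an $n$ with $f_\theta(n+\mathbf 1_\theta)\ne f_\theta(n)$.

A rule is congestive whenever it has bounded capacity, meaning that the total speed of the users of a resource is bounded. Processor sharing, $f_\theta(n)=1/(1+|n|)$, is balanced, and so is every rule that ignores types. Weighted processor sharing, $f_\theta(n)=g_\theta/(g_\theta+\langle g,n\rangle)$, is balanced only if all weights $g_\theta$ are equal.

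### 2.2 Markov Games with Shared Resources

Each of $N$ agents has a type and a finite private MDP. Agent $i$ has at most $S$ states, at most $A$ actions per state, a transition kernel $P_i$, and a reward $r_i\in[0,1]$ that is not identically zero. A state-action pair $x_i=(s,a)$ is called a *task*, and each task uses a specified resource. Each resource has a sharing rule. A game is *built on $f$* if all its resources use $f$.

Time is continuous. When the current tasks are $x=(x_1,\dots,x_N)$, agent $i$ completes its task at rate $v_i(x)$, the speed given to it by its resource. It then collects $r_i(x_i)$, moves to $s'\sim P_i(\cdot|x_i)$, and starts the task $(s',a')$ with $a'\sim\pi_i(\cdot|s')$. Thus a policy $\pi_i$ is stationary and depends on the agent's own state.

**Assumption 1.** In each private MDP and under every policy, the expected number of tasks needed to reach any state from any other, or to return to a state, is at most $H$.

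Congestion changes the timing of an agent's tasks but not the law of their sequence. Let $d_i$ be the stationary state distribution of this sequence under $\pi_i$, and let $\mu_i(s,a)=d_i(s)\pi_i(a|s)$. By Assumption 1, $d_i(s)\ge1/H$. We write $d_i',\mu_i'$ for the same objects under $\pi_i'$.

Since all speeds are positive, the joint chain has a unique stationary distribution $\nu^\pi$. The average reward of agent $i$ per unit time is

$$\rho_i^\pi=\sum_x\nu^\pi(x)\,v_i(x)\,r_i(x_i).$$

**Definition 2.** We use three further parameters.

- $\Lambda$ is such that $v_i(x)\ge1/\Lambda$ for all $i$ and $x$.
- $r_0>0$ is the value of $\min_i\langle\mu_i,r_i\rangle$ under the uniform policies.
- $t_{\rm mix}\ge1$ is a time at which, for every $\pi$ and every initial $x$, the joint chain is within $1/4$ of $\nu^\pi$ in total variation.

For processor sharing one can take $\Lambda=N$.

### 2.3 Performance Metric

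The Nash gap of $\pi$ is $\max_i\max_{\pi_i'}(\rho_i^{\pi_i',\pi_{-i}}-\rho_i^\pi)$. The profile is an *$\epsilon$-Nash equilibrium* if its gap is at most $\epsilon$, and a *Nash equilibrium* if its gap is zero. Following Cheng et al. (2024), we measure a sequence of profiles by

$$\text{Nash-regret}^*(T)=\frac1T\sum_{t=0}^{T-1}\text{Nash-gap}(\pi^t)^2 .$$

If this is at most $\epsilon^2$, then some iterate is an $\epsilon$-Nash equilibrium, and at least three quarters of the iterates are $2\epsilon$-Nash equilibria.

## 3 POTENTIAL STRUCTURE

In Sections 3 and 4, every resource uses a balanced rule. The rules may differ between resources.

The rule $f$ of a resource $e$ can be written as $f_\theta(n)=\Psi_e(n)/\Psi_e(n+\mathbf 1_\theta)$. To define $\Psi_e(n)$, add the agents of $n$ one at a time and multiply the reciprocals of their speeds on arrival. By (1), the order does not matter.

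Let $W(x)=\prod_e\Psi_e(n_e(x))$, where $n_e(x)$ is the population at $e$. Let $W_i(x_{-i})$ be the same product with agent $i$ removed. Then

$$v_i(x)\,W(x)=W_i(x_{-i}). \tag{2}$$

Define

$$Z=\sum_xW(x)\prod_j\mu_j(x_j),\qquad Z_i=\sum_{x_{-i}}W_i(x_{-i})\prod_{j\ne i}\mu_j(x_j),$$

$$\tau_i(x_i)=\frac1{Z_i}\sum_{x_{-i}}W(x)\prod_{j\ne i}\mu_j(x_j).$$

**Lemma 1 (Product form).** We have $\nu^\pi(x)=W(x)\prod_j\mu_j(x_j)/Z$. The function $\tau_i$ takes values in $[1,\Lambda]$ and does not depend on $\pi_i$. In stationarity, agent $i$ completes task $x_i$ at rate $\mu_i(x_i)/\langle\mu_i,\tau_i\rangle$, and spends a fraction $\mu_i(x_i)\tau_i(x_i)/\langle\mu_i,\tau_i\rangle$ of its time on it. In particular,

$$\rho_i^\pi=\frac{\langle\mu_i,r_i\rangle}{\langle\mu_i,\tau_i\rangle}=\langle\mu_i,r_i\rangle\frac{Z_i}{Z}. \tag{3}$$

The normalizing constant $Z$ is common to all agents, and $Z_i$ is outside the control of agent $i$. This gives the potential.

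**Theorem 1.** Let $\Phi(\pi)=\sum_i\log\langle\mu_i,r_i\rangle-\log Z$. Whenever both values of $\Phi$ are finite,

$$\Phi(\pi_i',\pi_{-i})-\Phi(\pi)=\log\rho_i^{\pi_i',\pi_{-i}}-\log\rho_i^\pi .$$

The maximum of $\Phi$ exceeds its value at the uniform profile by at most $C_\Phi:=N\log(2\Lambda/r_0)$. The game has a deterministic Nash equilibrium.

By (3), agent $i$ faces a semi-Markov decision process with mean task durations $\tau_i$. Fix a reference state $s^\circ$ for each agent. The differential value functions of agent $i$ are defined by

$$Q_i^\pi=r_i-\rho_i^\pi\tau_i+P_iV_i^\pi,\qquad V_i^\pi(s)=\langle Q_i^\pi(s,\cdot),\pi_i(\cdot|s)\rangle,\qquad V_i^\pi(s^\circ)=0 .$$

These are functions on the private MDP only.

**Lemma 2 (Performance difference).** We have $\|V_i^\pi\|_\infty\le H\Lambda$ and $\|Q_i^\pi\|_\infty\le2H\Lambda$. For every $\pi_i'$,

$$\langle\mu_i',\tau_i\rangle\big(\rho_i^{\pi_i',\pi_{-i}}-\rho_i^\pi\big)=\sum_sd_i'(s)\big\langle Q_i^\pi(s,\cdot),\pi_i'(\cdot|s)-\pi_i(\cdot|s)\big\rangle .$$

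The proofs are in Appendix A.

*Remark.* Sections 3 and 4 use balance only through (2). They therefore hold for any speeds in $[1/\Lambda,1]$ whose logarithms form a static exact potential game, even if a task holds several resources at once.

## 4 PROXIMAL-Q ALGORITHM

### 4.1 Proximal-Q with a Value Oracle

---

**Algorithm 1: Independent proximal-Q**

Input: learning rate $\beta$ and tolerance $\zeta\in[0,1]$. Start from the uniform policies. For $t=0,\dots,T-1$, all agents $i$ simultaneously do the following.

1. Obtain $\hat Q_i$ with $\|\hat Q_i-Q_i^{\pi^t}\|_\infty\le\zeta$.
2. For each state $s$, compute $\hat a_i(s)=\max_a\hat Q_i(s,a)-\langle\hat Q_i(s,\cdot),\pi_i^t(\cdot|s)\rangle$.
3. If $\hat a_i(s)<3\sqrt A\,\zeta$, keep $\pi_i^t(\cdot|s)$. Otherwise, maximize over distributions $p$ on the actions:

$$\pi_i^{t+1}(\cdot|s)=\arg\max_p\Big\{\beta\langle\hat Q_i(s,\cdot),p\rangle-\tfrac12\|p-\pi_i^t(\cdot|s)\|_2^2\Big\}.$$

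---

Because $Z$ is multilinear in $\mu_1,\dots,\mu_N$, the interference between simultaneous updates can be bounded without reference to the mixing of the joint chain.

**Lemma 3 (Simultaneous updates).** If $\Phi(\pi)$ and $\Phi(\pi')$ are finite, then

$$\Big|\Phi(\pi')-\Phi(\pi)-\sum_i\big(\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\big)\Big|\le16NAH^2\Lambda^2\sum_{i,s}d_i'(s)\|\pi_i'(\cdot|s)-\pi_i(\cdot|s)\|_2^2 .$$

**Theorem 2.** With $\beta=1/(96NAH^2\Lambda^2)$, Algorithm 1 satisfies

$$\text{Nash-regret}^*(T)\le\frac{48HC_\Phi}{\beta T}+26A\zeta^2 .$$

With an exact oracle, $O(N^2AH^3\Lambda^2\log(2\Lambda/r_0)/\epsilon^2)$ iterations therefore produce an $\epsilon$-Nash equilibrium.

### 4.2 Sample-Based Estimate

Since $\tau_i$ does not depend on $\pi_i$, an agent can explore freely without biasing its own estimate. Exploration by the others does cause bias. We let each agent explore rarely, and remove the contaminated measurements with a median. The agents share only a clock and bounds on the parameters.

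---

**Algorithm 2: Q estimation for agent $i$**

Input: current policy $\pi_i$, number of slots $K$, window length $B$.

1. Play $K$ consecutive slots of length $7t_{\rm mix}+B$. In each slot, independently with probability $1/(8N)$, *probe* by drawing new actions uniformly. Otherwise follow $\pi_i$.
2. In the last $B$ time units of each probing slot, record the time spent on each task $x_i$, and the number of completions of $x_i$ followed by each state $s'$. Divide these records by $B$.
3. Let $O(x_i)$ and $C(x_i,s')$ be their medians over the probing slots. Put $C(x_i)=\sum_{s'}C(x_i,s')$, $\hat\tau(x_i)=O(x_i)/C(x_i)$ and $\hat P(s'|x_i)=C(x_i,s')/C(x_i)$. If one of these is undefined, return $0$.
4. Return $\hat Q_i=r_i-\hat\rho\hat\tau+\hat P\hat V$, where $(\hat\rho,\hat V)$ minimizes $\max_s|\langle\hat Q_i(s,\cdot),\pi_i(\cdot|s)\rangle-\hat V(s)|$ subject to $\hat\rho\in[0,1]$, $\|\hat V\|_\infty\le H\Lambda$ and $\hat V(s^\circ)=0$.

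---

Step 4 is a linear program. If it is reached, every task has been completed at least once, so $r_i$ has been observed.

**Lemma 4.** Let $\zeta\in(0,1]$, $\xi=\zeta/(56SAH^3\Lambda^3)$ and $B=100\,t_{\rm mix}/\xi^2$. Suppose all agents run Algorithm 2 from any initial tasks. With probability at least $1-2NS^2A\,e^{-K/(64N)}$, every agent obtains $\|\hat Q_i-Q_i^\pi\|_\infty\le\zeta$.

**Theorem 3.** Let $\epsilon,\delta\in(0,1)$. Run Algorithms 1 and 2 with $\beta$ and $B$ as above, and with

$$\zeta=\frac{\epsilon}{8\sqrt A},\qquad T=\Big\lceil\frac{96HC_\Phi}{\beta\epsilon^2}\Big\rceil,\qquad K=\Big\lceil64N\log\frac{2NS^2AT}{\delta}\Big\rceil .$$

With probability at least $1-\delta$, we have $\text{Nash-regret}^*(T)\le\epsilon^2$. The run uses one trajectory, without resets, of duration

$$\tilde O\big(N^3S^2A^4H^9\Lambda^8\,t_{\rm mix}/\epsilon^4\big).$$

The proofs are in Appendix B. We have not optimized the exponents.

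## 5 HARDNESS

We now remove either balance or the average reward criterion. For a discount rate $\lambda>0$ and given initial private states, the *discounted payoff* of agent $i$ is $\lambda\,\mathbb E\int_0^\infty e^{-\lambda t}v_i(x(t))\,r_i(x_i(t))\,dt$. In computational statements, $f$ is fixed and has rational values.

A *sign game* is played on a graph of maximum degree three. Player $i$ chooses an action in $\{-1,1\}$, so a mixed strategy is described by its mean $m_i\in[-1,1]$. The payoff is

$$U_i(m)=m_i\Big(G_i+\sum_{j\sim i}G_{ij}m_j\Big),\qquad |G_i|,|G_{ij}|\le1 .$$

Rubinstein (2018) proved that, for some absolute constant accuracy, finding an approximate Nash equilibrium is PPAD-complete in polymatrix games of degree three with two actions per player. Such a game becomes a sign game after rescaling by a constant and dropping the terms that a player cannot influence. Hence there is an $\epsilon_0\in(0,1)$ for which finding an $\epsilon_0$-Nash equilibrium of a sign game is PPAD-hard.

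**Lemma 5 (Simulation).** Let $f$ be congestive. Suppose that either $f$ is unbalanced and payoffs are average rewards, or payoffs are discounted at a rate $\lambda>0$. For every $\epsilon'>0$ there are a constant $c_0>0$ and a polynomial-time map from sign games to games built on $f$, with the following properties.

(a) Each player $i$ is represented by an agent whose only choice is between actions $\pm1$ at one state. All other agents have no choices.

(b) There are numbers $C_i$ such that, for all $m$, the payoff of this agent is within $c_0\epsilon'$ of $C_i+c_0U_i(m)$.

(c) $S,A,H,\Lambda$ and $1/r_0$ are $O(1)$, and $t_{\rm mix}=O(\log N)$. The constants depend only on $f,\lambda,\epsilon'$.

In the construction, each player's agent works at a home resource that a companion of another type keeps visiting. Occasionally the agent makes a trip on which it may meet a neighbor, and a meeting slows both by the same factor. Under a balanced rule, the departing agent leaves its companion in steady state, so a delay has the same cost on every kind of trip. Under an unbalanced rule it does not, and the cost depends on how soon the agent returns home. Discounting has the same effect without a companion. By combining short and long trips, we let one agent influence another without being influenced in return, to leading order.

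**Theorem 4.** Let $f$ be congestive and unbalanced. There is an $\epsilon_f>0$ such that, for average-reward games built on $f$:

(a) some game has no deterministic $\epsilon_f$-Nash equilibrium;

(b) finding an $\epsilon_f$-Nash equilibrium is PPAD-hard, even if $S,A,H,\Lambda,1/r_0=O(1)$ and $t_{\rm mix}=O(\log N)$.

**Theorem 5.** Let $f$ be any congestive rule, balanced or not, and let $\lambda>0$. Both conclusions of Theorem 4 hold for discounted payoffs, with constants depending on $f$ and $\lambda$.

Thus the same processor sharing networks can be easy under the average reward criterion and PPAD-hard under discounting. Combining Theorems 1, 3 and 4 gives our main result.

**Theorem 6 (Dichotomy).** For average-reward games built on a congestive rule $f$, the following are equivalent.

1. The rule $f$ is balanced.
2. In every game, the logarithms of the payoffs have an exact potential on the profiles where all payoffs are positive.
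3. Every game has a deterministic Nash equilibrium.

Unless all problems in PPAD can be solved in randomized polynomial time, they are also equivalent to:

4. Some algorithm finds an $\epsilon$-Nash equilibrium of every game from one trajectory, with probability at least $2/3$. Its duration and computation are polynomial in $N,S,A,H,\Lambda,t_{\rm mix},\log(1/r_0)$ and $1/\epsilon$.

The algorithm in item 4 may be centralized. So whenever a sharing rule allows efficient learning at all, independent proximal-Q achieves it. The proofs are in Appendix C.

## 6 CONCLUSION

For agents that compete for speed on shared resources, balance decides whether a logarithmic potential exists, whether deterministic equilibria are guaranteed, and whether equilibria can be learned efficiently. The positive results are specific to the average reward criterion.

Our equilibria concern policies based on private states, and we make no claim about deviations that observe or infer the current congestion. The sample bound also depends on $t_{\rm mix}$, which we do not bound for general balanced rules. Both points, and the optimal dependence on $\epsilon$, are outside the scope of this paper.

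## References

Barakat, A., Panageas, I., and Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181.

Baskett, F., Chandy, K. M., Muntz, R. R., and Palacios, F. G. (1975). Open, closed, and mixed networks of queues with different classes of customers. *J. ACM*, 22.

Bonald, T. and Proutière, A. (2002). Insensitivity in processor-sharing networks. *Performance Evaluation*, 49.

Chen, H.-L., Roughgarden, T., and Valiant, G. (2010). Designing network protocols for good equilibria. *SIAM J. Comput.*, 39.

Cheng, M., Zhou, R., Kumar, P. R., and Tian, C. (2024). Provable policy gradient methods for average-reward Markov potential games. *AISTATS*.

Courcoubetis, C. and Dimakis, A. (2020). Closed non-atomic resource allocation games. arXiv:2007.08318.

Courcoubetis, C. and Dimakis, A. (2023). Stationary equilibrium of mean field games with congestion-dependent sojourn times. *AAMAS*.

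Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.

Ding, D., Wei, C.-Y., Zhang, K., and Jovanović, M. (2022). Independent policy gradient for large-scale Markov potential games. *ICML*.

Etesami, S. R. (2024). Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. *SIAM J. Control Optim.*, 62.

Etesami, S. R. (2026). High-probability Nash regret for decentralized learning in Markov $\alpha$-potential games. arXiv:2609.14959.

Gopalakrishnan, R., Marden, J. R., and Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Math. Oper. Res.*, 39.

Guo, X., Li, X., Maheshwari, C., Sastry, S., and Wu, M. (2023). Markov $\alpha$-potential games. arXiv:2305.12553.

Guo, X. and Zhang, Y. (2023). Towards an analytical framework for dynamic potential games. arXiv:2310.02259.

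Jordan, P. and Kamgarpour, M. (2026). Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Lavenberg, S. S. and Reiser, M. (1980). Stationary state probabilities at arrival instants for closed queueing networks with multiple types of customers. *J. Appl. Probab.*, 17.

Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*.

Mavronicolas, M., Milchtaich, I., Monien, B., and Tiemann, K. (2007). Congestion games with player-specific constants. *MFCS*.

Monderer, D. and Shapley, L. S. (1996). Potential games. *Games Econ. Behav.*, 14.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Reiman, M. I. and Simon, B. (1989). Open queueing systems in light traffic. *Math. Oper. Res.*, 14.

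Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 2.

Rubinstein, A. (2018). Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 47.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152.

Whittle, P. (1985). Partial balance and insensitivity. *J. Appl. Probab.*, 22.

## A PROOFS OF SECTION 3

### A.1 Auxiliary Lemma

**Lemma 6.** Fix a private MDP and a policy $\pi$. Let $h$ be a function on tasks with $\langle\mu,h\rangle=0$. There is a unique pair $(Q,V)$ with

$$Q=h+PV,\qquad V(s)=\langle Q(s,\cdot),\pi(\cdot|s)\rangle,\qquad V(s^\circ)=0 .$$

It satisfies $\|V\|_\infty\le H\|h\|_\infty$ and $\|Q\|_\infty\le2H\|h\|_\infty$. For every policy $\pi'$,

$$\langle\mu',h\rangle=\sum_sd'(s)\langle Q(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle .$$

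*Proof.* The state transition matrix $P_\pi$ is irreducible. So the kernel of $I-P_\pi$ consists of the constants, and its range consists of the functions with $d$-mean zero. This gives existence and uniqueness.

By optional stopping, $V(s)$ is the expected sum of $h$ before the first visit to $s^\circ$. This gives both bounds, since $H\ge1$.

Averaging $Q=h+PV$ under $\mu'$ gives $\langle\mu',Q\rangle=\langle\mu',h\rangle+\langle d',V\rangle$, which is the last identity. ∎

### A.2 Proofs of Lemma 1, Theorem 1 and Lemma 2

*Proof of Lemma 1.* Let $K_i((s,a),(s',a'))=P_i(s'|s,a)\pi_i(a'|s')$ act on coordinate $i$. Then $\mu_iK_i=\mu_i$, and the joint generator is $\mathcal LF=\sum_iv_i(K_iF-F)$. By (2),

$$\sum_xW(x)\prod_j\mu_j(x_j)\,\mathcal LF(x)=\sum_i\sum_{x_{-i}}W_i(x_{-i})\prod_{j\ne i}\mu_j(x_j)\sum_{x_i}\mu_i(x_i)(K_iF-F)(x)=0 .$$

This proves the formula for $\nu^\pi$.

By (2), $\tau_i(x_i)$ is a weighted average of $1/v_i(x)$ over $x_{-i}$, so it lies in $[1,\Lambda]$. Its definition does not involve $\mu_i$, and $Z=Z_i\langle\mu_i,\tau_i\rangle$. Summing $\nu^\pi v_i$ over $x_{-i}$ gives the completion rate $\mu_i(x_i)Z_i/Z$. Summing $\nu^\pi$ gives the time fraction $\mu_i(x_i)\tau_i(x_i)Z_i/Z$. Equation (3) follows. ∎

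*Proof of Theorem 1.* By (3),

$$\Phi-\log\rho_i=\sum_{j\ne i}\log\langle\mu_j,r_j\rangle-\log Z_i,$$

which does not depend on $\pi_i$.

By (2), changing one coordinate of $x$ changes $W$ by a factor of at most $\Lambda$. So $\log Z$ varies by at most $N\log\Lambda$. Together with $\langle\mu_i,r_i\rangle\le1$, this gives the bound $C_\Phi$.

The function $e^\Phi$ is continuous and attains a positive maximum. Every maximizer is a Nash equilibrium. Take a maximizer $\pi$ and an agent $i$. In the private MDP with reward $r_i-\rho_i^\pi\tau_i$, the policy $\pi_i$ has gain zero. A finite MDP has a deterministic gain-optimal policy (Puterman, 1994), so some deterministic $\pi_i'$ has gain at least zero. By (3), $\rho_i^{\pi_i',\pi_{-i}}\ge\rho_i^\pi$, so $(\pi_i',\pi_{-i})$ is again a maximizer. Repeating this for each agent gives a deterministic maximizer. ∎

*Proof of Lemma 2.* Apply Lemma 6 to $h=r_i-\rho_i^\pi\tau_i$. We have $\|h\|_\infty\le\Lambda$. By (3), $\langle\mu_i,h\rangle=0$ and $\langle\mu_i',h\rangle=\langle\mu_i',\tau_i\rangle(\rho_i^{\pi_i',\pi_{-i}}-\rho_i^\pi)$. ∎

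## B PROOFS OF SECTION 4

### B.1 Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Put $D_i=\|\mu_i'-\mu_i\|_1$. For $t\in[0,1]^N$, let $Z(t)$ be the value of $Z$ at the distributions $\mu_i+t_i(\mu_i'-\mu_i)$, and let $\Gamma(t)=\log Z(t)$.

Changing one coordinate changes $W$ by a factor of at most $\Lambda$. Hence $|\partial_iZ|\le\Lambda D_iZ$ and, for $i\ne j$, $|\partial_i\partial_jZ|\le\Lambda^2D_iD_jZ$. It follows that $|\partial_i\partial_j\Gamma|\le2\Lambda^2D_iD_j$.

The reward terms of $\Phi$ cancel in the expression to be bounded. Write $\Gamma(I)$ for the value of $\Gamma$ at the indicator vector of a set $I$. The expression then equals

$$\Big|\sum_i\big[\Gamma(\{1,\dots,i\})-\Gamma(\{1,\dots,i-1\})-\Gamma(\{i\})+\Gamma(\emptyset)\big]\Big|\le2\Lambda^2\sum_{j<i}D_iD_j\le N\Lambda^2\sum_iD_i^2 .$$

Now apply Lemma 6 to the indicator of $\{\mu_i'>\mu_i\}$ minus its $\mu_i$-mean. This gives

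$$D_i/2\le2H\sum_sd_i'(s)\|\pi_i'(\cdot|s)-\pi_i(\cdot|s)\|_1 .$$

By Cauchy–Schwarz, $D_i^2\le16AH^2\sum_sd_i'(s)\|\pi_i'(\cdot|s)-\pi_i(\cdot|s)\|_2^2$. ∎

*Proof of Theorem 2.* Let $\pi=\pi^t$ and $\pi'=\pi^{t+1}$, and suppose that $\Phi(\pi)$ is finite. This holds at $t=0$. Write

$$y_i(s)=\pi_i'(\cdot|s)-\pi_i(\cdot|s),\qquad\gamma_i(s)=\langle\hat Q_i(s,\cdot),y_i(s)\rangle,\qquad\bar\gamma_i=\sum_sd_i'(s)\gamma_i(s).$$

**One state.** At an updated state, first-order optimality gives

$$\|y_i(s)\|_2^2\le\beta\gamma_i(s). \tag{4}$$

Compare the maximizer with the distribution that moves a fraction $\beta\hat a_i(s)/2$ of the mass of $\pi_i(\cdot|s)$ to a greedy action. This fraction is at most one, because $\hat a_i(s)\le6H\Lambda$. The comparison gives $\beta\gamma_i(s)\ge\beta^2\hat a_i(s)^2/2-\beta^2\hat a_i(s)^2/4$. Hence

$$\gamma_i(s)\ge\beta\hat a_i(s)^2/4\ge9\beta A\zeta^2/4. \tag{5}$$

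By (4) and (5),

$$\langle Q_i^\pi(s,\cdot),y_i(s)\rangle\ge\gamma_i(s)-\zeta\sqrt{A\beta\gamma_i(s)}\ge\gamma_i(s)/3. \tag{6}$$

At a state that is not updated, (4) and (6) hold trivially.

**One iteration.** Let $\rho_i'=\rho_i^{\pi_i',\pi_{-i}}$. Lemma 2 and (6) give $\langle\mu_i',\tau_i\rangle(\rho_i'-\rho_i^\pi)\ge\bar\gamma_i/3\ge0$. In particular $\langle\mu_i',r_i\rangle>0$ for every $i$, so $\Phi(\pi')$ is finite. Also,

$$\log\frac{\rho_i'}{\rho_i^\pi}\ge\frac{\rho_i'-\rho_i^\pi}{\rho_i'}=\frac{\langle\mu_i',\tau_i\rangle(\rho_i'-\rho_i^\pi)}{\langle\mu_i',r_i\rangle}\ge\frac{\bar\gamma_i}3 .$$

Theorem 1, Lemma 3 and (4) now give

$$\Phi(\pi')-\Phi(\pi)\ge\Big(\frac13-16NAH^2\Lambda^2\beta\Big)\sum_i\bar\gamma_i=\frac16\sum_i\bar\gamma_i .$$

**The Nash gap.** Let $\hat a=\max_{i,s}\hat a_i(s)$. By Lemma 2 and $\tau_i\ge1$, the Nash gap of $\pi$ is at most $\hat a+2\zeta$. Either $\hat a<3\sqrt A\zeta$, or (5) and $d_i'\ge1/H$ give $\sum_i\bar\gamma_i\ge\beta\hat a^2/(4H)$. In both cases,

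$$\text{Nash-gap}(\pi)^2\le2\hat a^2+8\zeta^2\le\frac{48H}\beta\big(\Phi(\pi')-\Phi(\pi)\big)+26A\zeta^2 .$$

Sum over $t$ and use the bound $C_\Phi$. ∎

### B.2 Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Fix agent $i$, and let $\mu^u$ be its task distribution under the uniform policy. Suppose it probes while the others follow $\pi_{-i}$. By Lemma 1, the stationary means of its records are $C^*(x_i)\tau_i(x_i)$ and $C^*(x_i)P_i(s'|x_i)$, where

$$C^*(x_i)=\frac{\mu^u(x_i)}{\langle\mu^u,\tau_i\rangle}\ge c_*:=\frac1{AH\Lambda}.$$

Here $\tau_i$ is the same function as under $\pi$. Call a record *accurate* if it is within $\xi$ of this mean.

**One slot.** The distance to stationarity at time $t$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. This also bounds the stationary autocovariance at lag $t$ of any $[0,1]$-valued function. The integral of such a function over the window therefore has variance at most $4Bt_{\rm mix}$.

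A completion count is such an integral plus a martingale of variance at most $B$. So its variance is at most $10Bt_{\rm mix}$. By Chebyshev's inequality, in stationarity each record is inaccurate with probability at most $1/10$.

Condition on the past and on agent $i$ probing. Some other agent probes with probability at most $1/8$. The first $7t_{\rm mix}$ time units bring the chain within $2^{-7}$ of stationarity. A given record is thus inaccurate with probability at most $1/8+1/128+1/10<1/4$.

**The median.** Fix one recorded quantity. Let $Y_k=0$ if the agent does not probe in slot $k$. Otherwise let $Y_k=1$ if the record is accurate, and $Y_k=-1$ if not. With $p=1/(8N)$,

$$\mathbb E[3^{-Y_k/2}\mid\text{past}]\le1-p+p\sqrt3/2\le e^{-p/8}.$$

Hence $\mathbb P(\sum_kY_k\le0)\le e^{-K/(64N)}$. If the sum is positive, the median is accurate. There are at most $2NS^2A$ recorded quantities over all agents, so all medians are accurate with the stated probability.

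**The linear program.** On this event, $|C(x_i)-C^*(x_i)|\le S\xi\le c_*/2$. Therefore

$$\|\hat P(\cdot|x_i)-P_i(\cdot|x_i)\|_1\le4S\xi/c_*,\qquad|\hat\tau(x_i)-\tau_i(x_i)|\le4\Lambda S\xi/c_* .$$

For any feasible pair, replacing $(\hat\tau,\hat P)$ by $(\tau_i,P_i)$ changes $\hat Q_i$ by at most $\chi:=8SAH^2\Lambda^2\xi$. The pair $(\rho_i^\pi,V_i^\pi)$ is feasible, so the optimal value is at most $\chi$. It follows that $R=\hat V-V_i^\pi$ satisfies

$$R(s)=(P_{\pi_i}R)(s)-(\hat\rho-\rho_i^\pi)\langle\tau_i(s,\cdot),\pi_i(\cdot|s)\rangle+\mathrm{err}(s),\qquad|\mathrm{err}(s)|\le2\chi .$$

Averaging under $d_i$ gives $|\hat\rho-\rho_i^\pi|\le2\chi$. Since $R(s^\circ)=0$, Lemma 6 then gives $\|R\|_\infty\le4H\Lambda\chi$. Finally,

$$\|\hat Q_i-Q_i^\pi\|_\infty\le\chi+2\Lambda\chi+4H\Lambda\chi\le7H\Lambda\chi=\zeta .\qquad∎$$

*Proof of Theorem 3.* By Lemma 4 and a union bound, all $T$ rounds of estimates are $\zeta$-accurate with probability at least $1-\delta$. On this event, each of the two terms in Theorem 2 is at most $\epsilon^2/2$. The duration is $TK(7t_{\rm mix}+B)$, which has the stated order. ∎

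## C PROOFS OF SECTION 5

Sections C.1 to C.3 prove Lemma 5. We set $\lambda=0$ in the average-reward case. The construction has a small rational parameter $\eta\le1/48$. Constants in $O(\cdot)$ in Section C.2 depend only on $f$ and $\lambda$, and not on $\eta$, the sign game or the policies.

### C.1 Construction

To *load* a resource with a population means to place on it the corresponding agents, each with one state and one action. These agents never leave.

**Parameters.** In the average-reward case, choose $n,\theta,\theta'$ that violate (1):

$$k_1:=\frac{f_\theta(n+\mathbf 1_{\theta'})}{f_\theta(n)}\ne k_2:=\frac{f_{\theta'}(n+\mathbf 1_\theta)}{f_{\theta'}(n)} .$$

After exchanging the two types if necessary, $k_1\ne1$. In the discounted case, choose any $\theta$ and let $n=0$. In both cases, since $f$ is congestive, we can choose $n'$ such that

$$w:=f_\theta(n'),\qquad k:=f_\theta(n'+\mathbf 1_\theta)/w\ne1 .$$

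**Homes and companions.** Each player $i$ becomes a *strategic agent* of type $\theta$, with its own home resource loaded with $n$.

In the average-reward case, it also has a *companion* of type $\theta'$. The companion alternates between a task on a resource of its own ($y_i=0$) and a task on the home resource of $i$ ($y_i=1$). The rates are as follows.

- At home, agent $i$ has speed $u_{y_i}$, where $u_0=f_\theta(n)$ and $u_1=k_1u_0$.
- The companion leaves $0$ at rate $q_0=f_{\theta'}(0)$.
- The companion leaves $1$ at rate $q_1=f_{\theta'}(n)$ if $i$ is away, and at rate $k_2q_1$ if $i$ is home.

In the discounted case there are no companions. We put $y_i\equiv0$, and all strategic agents start at home.

**Trips.** For each ordered pair $(i,j)$ of neighbors, each $\ell\in\{0,1\}$ and each $\sigma\in\{-1,1\}$, create a *meeting resource* $e=(i,j,\ell,\sigma)$. Load it with $n'$, and let only $i$ and $j$ visit it. With a sign $\varsigma$ to be fixed below, set

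$$p_{ie}(a)=1+\tfrac12(-1)^\ell\sigma\varsigma G_{ij}a,\quad\ell_{ie}=\ell,\qquad\qquad p_{je}(a)=1+\tfrac12\sigma a,\quad\ell_{je}=0 .$$

Each strategic agent has at most 24 meeting resources, and $\sum_ep_{ie}(a)\le24$. Its private MDP has the following states.

- The state *home* has actions $a=\pm1$, both using the home resource. On completion, the agent moves to state $e$ with probability $\eta p_{ie}(a)$, and otherwise stays home.
- The state $e$ has one action, using resource $e$. It leads home if $\ell_{ie}=0$, and to *rest* if $\ell_{ie}=1$.
- The state *rest* has one action, using a private resource loaded with $n'$. It leads home. This state is omitted for a player with no neighbors.

**Rewards.** A strategic agent is paid only for home tasks, with $r_i(\text{home},a)=(1+\eta^2\Delta G_ia)/2$. The constant $\Delta>0$ is fixed below, and we require $\eta^2\Delta\le1$. All other agents receive reward $1$ per task.

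This proves part (a) of Lemma 5. Since $p_{ie}\ge1/2$, Assumption 1 holds with $H=O(1/\eta)$. For fixed $\eta$, the parameters $S,A,H,\Lambda,1/r_0$ are bounded, and $N$ is linear in the number of players.

### C.2 Expansion of the Payoffs

The action at home does not affect any speed, so it may be drawn when the task is completed. The private states $s_i$ and the companions $y_i$ then form a Markov chain, with trip probabilities $\eta p_{ie}$, where $p_{ie}:=p_{ie}(m_i)$. Let $\mathcal L$ be its generator.

Let $\mathbb E$ and $\mathbb P$ refer to the stationary distribution if $\lambda=0$, and to the normalized discounted occupancy distribution if $\lambda>0$. Then

$$\mathbb E[\mathcal LF]=\lambda\,\mathbb E[F]. \tag{7}$$

For $\lambda=0$ this holds for every $F$. For $\lambda>0$ it holds, by Dynkin's formula, for every $F$ that vanishes at the initial state.

**Step 1: Simultaneous trips are rare.** We claim that, for a set $I$ of one or two strategic agents,

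$$\mathbb P(\text{all of }I\text{ are away})=O(\eta^{|I|}). \tag{8}$$

Let $h_i\in\{0,1,2\}$ be the number of tasks that $i$ must complete to be home, and let $F=\prod_{i\in I}h_i$. While $i$ is away, $h_i$ drops by one at rate at least $\min(w,kw)$. While $i$ is home, $h_i$ rises at rate at most $24\eta$. Thus

$$\mathcal LF\le-\min(w,kw)\,\mathbb 1\{\text{all of }I\text{ away}\}+O(\eta)\sum_{i\in I}\mathbb 1\{\text{all of }I\setminus\{i\}\text{ away}\}.$$

By (7), $\mathbb E[\mathcal LF]\ge0$. So (8) follows by induction on $|I|$.

**Step 2: The cost of being away.** In the average-reward case, put $q=q_0+q_1$, $q'=q_0+k_2q_1$ and $\psi(y)=y-q_0/q$. While $i$ is away, $\mathcal L\psi(y_i)=-q\psi(y_i)$. If $i$ stayed home, its companion would have stationary distribution $\bar\nu=(k_2q_1,q_0)/q'$. In the discounted case, let $\bar\nu=(1,0)$.

We use the following pairs $(\varphi,\kappa)$ of a function of $y$ and a rate:

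- $(1,0)$ and $(\psi,q)$ in the average-reward case;
- $(1,\lambda)$ in the discounted case.

For each pair, define

$$J_i^\varphi=\mathbb E[u_{y_i}\varphi(y_i);\,i\text{ home}],\qquad\alpha_i^\varphi=\mathbb E[\varphi(y_i);\,i\text{ away}],\qquad\bar J^\varphi=\sum_y\bar\nu(y)u_y\varphi(y).$$

The payoff of agent $i$ is $(1+\eta^2\Delta G_im_i)J_i^1/2$. In the discounted case, $J_i^1=\bar J^1(1-\alpha_i^1)$.

In the average-reward case, let $\nu_y=\mathbb P(i\text{ home},\,y_i=y)$. Then $\nu_0+\nu_1=1-\alpha_i^1$, and (7) with $F=y_i$ gives $q_0\nu_0-k_2q_1\nu_1=q\alpha_i^\psi$. Solving,

$$\nu_y=\bar\nu(y)(1-\alpha_i^1)+(-1)^y\,q\,\alpha_i^\psi/q' .$$

Consequently,

$$J_i^1=\bar J^1\big(1-\alpha_i^1-c\,\alpha_i^\psi\big),\qquad c=\frac{q\,u_0(k_1-1)}{q'\bar J^1}\ne0. \tag{9}$$

The failure of balance enters through

$$\bar J^\psi=\frac{u_0q_0q_1(k_1-k_2)}{q\,q'}\ne0. \tag{10}$$

Let $\alpha_i$ be the vector of the numbers $\alpha_i^\varphi$. In both cases, $J_i^\varphi-\bar J^\varphi$ is a fixed linear function of $\alpha_i$. By (8), it is $O(\eta)$.

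**Step 3: The time spent away.** Let $e$ be any meeting resource of $i$, and let $j$ be its other visitor. Define

$$M_{ie}^\varphi=\mathbb E[\varphi(y_i);\,s_i=e],\qquad\tilde M_{ie}^\varphi=\mathbb E[\varphi(y_i);\,s_i=s_j=e].$$

The speed of $i$ at $e$ is $w-w(1-k)\mathbb 1\{s_j=e\}$. Applying (7) to $\varphi(y_i)\mathbb 1\{s_i=e\}$ gives

$$(w+\kappa)M_{ie}^\varphi=\eta p_{ie}J_i^\varphi+w(1-k)\tilde M_{ie}^\varphi. \tag{11}$$

Equivalently, the flow out of $e$, weighted by $\varphi(y_i)$, is $\eta p_{ie}J_i^\varphi-\kappa M_{ie}^\varphi$. Applying (7) to $\varphi(y_i)\mathbb 1\{s_i=\text{rest}\}$ therefore gives

$$(w+\kappa)\,\mathbb E[\varphi(y_i);\,s_i=\text{rest}]=\sum_{e:\,\ell_{ie}=1}\big(\eta p_{ie}J_i^\varphi-\kappa M_{ie}^\varphi\big).$$

Put $z_\kappa=w/(w+\kappa)$. Adding the contributions of all states other than home, we obtain the exact identity

$$\alpha_i^\varphi=\frac{\eta J_i^\varphi}{w+\kappa}\sum_ep_{ie}(1+z_\kappa\ell_{ie})+R_i^\varphi,\qquad R_i^\varphi:=(1-k)\sum_ez_\kappa^{1+\ell_{ie}}\tilde M_{ie}^\varphi .$$

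The first sum does not depend on the policies, because the terms involving $m_i$ cancel between $\sigma=1$ and $\sigma=-1$. By Step 2, the identity has the form $\alpha_i=\eta\mathcal T_i(\alpha_i)+R_i$, where $\mathcal T_i$ is an affine map with bounded coefficients that do not depend on the policies. By (8), $R_i=O(\eta^2)$. For small $\eta$, solving this linear system gives

$$\alpha_i^\varphi=\bar\alpha_i^\varphi+R_i^\varphi+O(\eta^3), \tag{12}$$

where $\bar\alpha_i^\varphi=O(\eta)$ does not depend on the policies.

**Step 4: Meetings.** Applying (7) to $\varphi(y_i)\mathbb 1\{s_i=s_j=e\}$ gives

$$\begin{aligned}(2kw+\kappa)\tilde M_{ie}^\varphi={}&\eta p_{ie}\,\mathbb E[u_{y_i}\varphi(y_i);\,i\text{ home},\,s_j=e]\\&+\eta p_{je}\,\mathbb E[u_{y_j}\varphi(y_i);\,s_i=e,\,j\text{ home}].\end{aligned} \tag{13}$$

We claim that, for every fixed function $g$ on $\{0,1\}$,

$$\mathbb E[g(y_j)\varphi(y_i);\,s_i=e,\,j\text{ home}]=\langle\bar\nu,g\rangle M_{ie}^\varphi+O(\eta^2). \tag{14}$$

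For constant $g$ this follows from (8), which settles the discounted case. In the average-reward case, it remains to treat $\langle\bar\nu,g\rangle=0$. For such $g$, we have $\mathcal Lg(y_j)=-q'g(y_j)$ while $j$ is home.

Apply (7) to the function $F$ whose mean is the left side of (14). By (8), the transitions in which $j$ leaves or reaches home contribute $O(\eta^2)$. The remaining transitions give

$$(w+\kappa+q')\,\mathbb E[F]=\eta p_{ie}\,\mathbb E[u_{y_i}\varphi(y_i)g(y_j);\,i,j\text{ home}]+O(\eta^2).$$

Write $u_y\varphi(y)=\bar J^\varphi+g'(y)$, so that $\langle\bar\nu,g'\rangle=0$. Both agents are home with probability $1-O(\eta)$. On that event, $\mathcal L$ multiplies $g(y_j)$ by $-q'$ and multiplies $g'(y_i)g(y_j)$ by $-2q'$. By (7), both functions have mean $O(\eta)$. So the expectation on the right is $O(\eta)$, and (14) follows.

By (8) and (11), $M_{ie}^\varphi=\eta p_{ie}\bar J^\varphi/(w+\kappa)+O(\eta^2)$. We now use (14) for both terms of (13). For the first term, we exchange $i$ and $j$, and use the pair $(1,\lambda)$ with $g(y)=u_y\varphi(y)$. The result is

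$$\tilde M_{ie}^\varphi=\eta^2p_{ie}p_{je}\,\bar J^\varphi\,b_\kappa+O(\eta^3),\qquad b_\kappa=\frac{\bar J^1}{2kw+\kappa}\Big(\frac1{w+\lambda}+\frac1{w+\kappa}\Big)>0. \tag{15}$$

**Step 5: One-way influence.** Step 2, (12) and (15) give

$$J_i^1/\bar J^1=C_i'-\eta^2\sum_e\Omega_{\ell_{ie}}\,p_{ie}p_{je}+O(\eta^3). \tag{16}$$

Here $j$ is the other visitor of $e$, and $C_i'=1+O(\eta)$ does not depend on the policies. The weights are

$$\Omega_\ell=\begin{cases}(1-k)\big(\bar J^1b_0+c\,\bar J^\psi b_q\,z_q^{1+\ell}\big)&\text{(average reward)},\\[2pt](1-k)\,\bar J^1b_\lambda\,z_\lambda^{1+\ell}&\text{(discounted)}.\end{cases}$$

We have $k\ne1$, and the relevant ratio $z_q$ or $z_\lambda$ lies in $(0,1)$. Together with (9) and (10), this shows that $\Omega_0\ne\Omega_1$ in both cases. These numbers depend only on $f$ and $\lambda$. Fix

$$\varsigma=\operatorname{sign}(\Omega_1-\Omega_0),\qquad\Delta=|\Omega_1-\Omega_0|/2 .$$

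Consider the four resources $e=(i,j,\ell,\sigma)$ of one ordered pair. For each $\ell$,

$$\sum_\sigma p_{ie}p_{je}=2+\tfrac12(-1)^\ell\varsigma G_{ij}m_im_j .$$

Agent $j$ gives all four resources the weight $\Omega_0$, so they add the constant $4\Omega_0$ to its sum in (16). For agent $i$ they add $2(\Omega_0+\Omega_1)-\Delta G_{ij}m_im_j$. Hence

$$J_i^1/\bar J^1=C_i''+\eta^2\Delta\,m_i\sum_{j\sim i}G_{ij}m_j+O(\eta^3),$$

with $C_i''=1+O(\eta)$ independent of the policies. Multiplying by the mean reward of a home task, the payoff of agent $i$ is

$$\frac{\bar J^1C_i''}2+\frac{\bar J^1\Delta\eta^2}2\big(U_i(m)+O(\eta)\big).$$

For a sufficiently small constant $\eta$, this is part (b) of Lemma 5, with $c_0=\bar J^1\Delta\eta^2/2$.

### C.3 Mixing Time

We couple two copies of the joint task chain, with the same policies and arbitrary initial tasks, using common clocks.

Each strategic agent has a Poisson clock of rate one, and each ring carries three independent uniform variables. The task is completed if the first variable is at most the current speed. The second selects the next state, and the third selects the next action. Call a ring *sure* if the first variable is at most $1/\Lambda$, and *risky* if the second is at most $24\eta$. We arrange that only risky rings can start a trip.

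Each companion has two clocks of rate one, one for leaving each position, thinned by its speed in the same way.

Divide time into consecutive closed blocks of length $L$. A block is *good* for $i$ if $i$ has no risky ring in it, and it contains the following rings in order:

1. two sure rings of $i$;
2. a sure ring of the companion's clock for leaving $1$, if there is a companion;
3. another sure ring of $i$.

These rings bring $i$ home in both copies, then match the companions, and then match the actions. The agreement lasts at least until the next risky ring of $i$. Choose first $L$ large and then $\eta$ small, so that a block is good with probability at least $127/128$.

For $b\ge2$, call the site $(i,b)$ *open* if block $b-1$ or block $b$ is not good for $i$. A site is open with probability at most $1/64$. Sites whose block indices have the same parity are independent.

Suppose the copies disagree at $i$ or its companion at some time in block $b\ge2$. Then $(i,b)$ is open. Consider the first such time in the block. If it is the left endpoint, the disagreement also occurs in block $b-1$. Otherwise it was caused by a strictly earlier disagreement, in block $b$, at one of the at most three neighbors of $i$.

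Tracing backwards, a disagreement in block $h+1$ yields a path of $h$ distinct open sites, with at most four choices at each step. At least $h/2$ sites of any such path are independent. The probability of a disagreement in block $h+1$ is therefore at most

$$N\,4^h\,64^{-h/2}=N2^{-h}.$$

Hence $t_{\rm mix}=O(\log N)$, which completes the proof of Lemma 5. ∎

### C.4 Proofs of Theorems 4, 5 and 6

*Proof of Theorems 4 and 5.* Apply Lemma 5 with $\epsilon'=\epsilon_0/4$, and let $\epsilon_f=c_0\epsilon_0/2$. At an $\epsilon_f$-Nash equilibrium of the constructed game, no player of the sign game can gain more than $\epsilon_f/c_0+2\epsilon'=\epsilon_0$. This proves (b).

For (a), use matching pennies: two players with $G_{12}=1$, $G_{21}=-1$ and $G_1=G_2=0$. At every pure profile, one player can gain $2>\epsilon_0$. ∎

*Proof of Theorem 6.* Suppose $f$ is balanced. Theorem 1 gives items 2 and 3. For item 4, apply Theorem 3 with accuracy $\epsilon/2$ and $\delta=1/12$, and output a uniformly random iterate.

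Suppose $f$ is unbalanced. In the game constructed from matching pennies, the four deterministic profiles have positive payoffs and form a cycle of strict unilateral improvements. So items 2 and 3 fail.

Finally, the games of Lemma 5 have constant parameters and logarithmic mixing time, and their trajectories can be simulated in randomized polynomial time. An algorithm as in item 4 would therefore find $\epsilon_0$-Nash equilibria of sign games in randomized polynomial time. It would then do the same for every problem in PPAD. ∎
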